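# NONSTATIONARY CLUSTER POINTS OF THE ROBUST SEQUENTIAL QUADRATIC PROGRAMMING METHOD

Claude

*Autonomous unpublished manuscript*

Burke and Han set out to show that all cluster points of their robust SQP method are stationary in a generalized sense, and proved that a bounded run has at least one such point. We determine when "one" can be replaced by "all". For the method with an $l_p$ penalty and backtracking, applied to analytic problems with $n$ variables, $m_1$ inequalities and $m_2$ equations, this is possible precisely when $n=1$, $m_1+m_2\le1$ or $m_2\ge n$. In the smallest remaining cases we construct polynomial problems on which every start in a punctured neighborhood of a nonstationary point is drawn, with unit steps, into a two-cycle through that point. A second polynomial family, run with identity Hessian approximations, defeats every choice of penalty parameters that passes the method's descent test.

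*Key words:* Sequential quadratic programming, exact penalty function, cycling, Łojasiewicz inequality.

## 1. Introduction

This paper concerns the cluster points of the sequential quadratic programming (SQP) method of Burke and Han [4] for the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g(x)\le0,\ h(x)=0, \tag{1.1}$$

where $f$, $g:\mathbb R^n\to\mathbb R^{m_1}$ and $h:\mathbb R^n\to\mathbb R^{m_2}$ are of class $C^1$. Their method relaxes the subproblem

$$\min_d\ \nabla f(x)^{\mathrm T}d+\tfrac12d^{\mathrm T}Hd\quad\text{subject to}\quad g(x)+g'(x)d\le0,\ h(x)+h'(x)d=0 \tag{1.2}$$

so that it is always consistent. It then performs a line search on $P_\alpha=f+\alpha\phi$, where $\phi$ measures constraint violation.

Following [4], call a point *stationary* if it is a Kuhn–Tucker point, a Fritz John point, or an infeasible stationary point of $\phi$. Here a Fritz John point is a feasible point at which the Mangasarian–Fromovitz constraint qualification (MFCQ) fails. The aim announced at the end of Section 5 of [4] is to prove that every cluster point is stationary. This is achieved there when the penalty parameter stays bounded. In general, [4, Corollary 6.3] supplies just one stationary cluster point.

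The same gap appears in later work. When the weight on infeasibility diverges, Burke, Curtis, Wang and Wang [3] identify Fritz John points only along a distinguished subsequence. Facchinei, Kungurtsev, Lampariello and Scutari [6] use a related subproblem with diminishing steps. They obtain one stationary cluster point, and all of them when a constraint qualification holds at every cluster point. Bolte and Pauwels [2] prove convergence of the whole sequence for related penalty methods with semialgebraic data, again under a qualification condition. We know of no earlier result that decides whether the aim of [4] is attainable by its algorithm.

Call the triple $(n,m_1,m_2)$ *safe* for a class of functions if, on every problem of these dimensions with data in the class, every cluster point of every bounded run is stationary. Runs refer to the algorithm of Section 2 with the Burke–Han updating rule and any admissible constants.

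**Theorem 1.1.** (1) *A triple is safe for real analytic data if and only if $n=1$, $m_1+m_2\le1$ or $m_2\ge n$. The same is true for polynomial data.*

(2) *A triple is safe for $C^\infty$ data if and only if $m_1+m_2=0$ or $m_2\ge n$.*

Our examples show more than this. The nonstationary cluster point can be strictly feasible, with a linear objective. It can attract an open set of starting points while every unit step is accepted (Theorem 6.1). Changing the updating rule does not cure the method, and the nonstationary cluster points of a polynomial problem can fill a cube of codimension two (Theorem 5.1).

The failure differs from that of Wächter and Biegler [12], where the iterates stall at an infeasible point. It rests on the fact that Newton steps can be long arbitrarily near a singular root, a phenomenon studied by Griewank and Osborne [7]. Building a polynomial counterexample by interpolating derivatives along a prescribed cycle is an idea used by Dai [5] and Mascarenhas [10] for unconstrained methods.

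The algorithm is stated in Section 2. Sections 3 and 4 establish the positive results, and Sections 5 and 6 contain the polynomial constructions. Section 7 gives two smooth examples and completes the proof of Theorem 1.1.

We use the following notation.

- $|\cdot|$ is the Euclidean norm, and $e_1,e_2,\dots$ are the coordinate vectors.
- $\|\cdot\|$ is a fixed $l_p$ norm, $1\le p\le\infty$, on $\mathbb R^{m_1+m_2}$, and any fixed norm on $\mathbb R^n$.
- $\phi(x):=\|(g(x)_+,h(x))\|$.
- $C$ denotes a positive constant that may change from line to line.

## 2. The model algorithm

We use the algorithm of [4, Section 4], with the residuals of its Section 7 and the line search of its Section 8. Fix $\alpha_0>0$, $0<\sigma_l<\sigma_r<\bar\beta$, $\mu,\gamma\in(0,1)$, and a compact set $\mathcal H$ of symmetric positive definite matrices. At the iterate $x_i$, choose $H_i\in\mathcal H$, $\sigma_i\in[\sigma_l,\sigma_r]$ and $\beta_i\in(\sigma_i,\bar\beta]$. Functions without arguments are evaluated at $x_i$.

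(1) Let $\bar d_i$ minimize $\|((g+g'd)_+,h+h'd)\|$ over $\|d\|\le\sigma_i$, with $\bar d_i=0$ if zero is a minimizer. Put
$$r_i=(r_i^1,r_i^2):=((g+g'\bar d_i)_+,\,h+h'\bar d_i),\qquad \Delta_i=\Delta(x_i,\sigma_i):=\|r_i\|-\phi(x_i).$$

(2) Let $d_i$ minimize $\nabla f^{\mathrm T}d+\frac12d^{\mathrm T}H_id$ over
$$D_i:=\{d:\ \|d\|\le\beta_i,\ g+g'd\le r_i^1,\ h+h'd=r_i^2\}.$$
Stop if $d_i=0$.

(3) Choose $\alpha_{i+1}>0$ to satisfy the descent test
$$\nabla f^{\mathrm T}d_i+\alpha_{i+1}\Delta_i\le-d_i^{\mathrm T}H_id_i. \tag{2.1}$$

(4) Put $x_{i+1}:=x_i+\lambda_id_i$, where $\lambda_i$ is the largest of $1,\gamma,\gamma^2,\dots$ for which
$$P_{\alpha_{i+1}}(x_{i+1})\le P_{\alpha_{i+1}}(x_i)+\mu\lambda_i[\nabla f^{\mathrm T}d_i+\alpha_{i+1}\Delta_i]. \tag{2.2}$$

If $\Delta_i=0$, then $0\in D_i$ and (2.1) holds for every parameter value. The *Burke–Han rule* for step (3) keeps $\alpha_{i+1}=\alpha_i$ if this satisfies (2.1). Otherwise it sets
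$$\alpha_{i+1}:=\max\{q_i,2\alpha_i\},\qquad q_i:=\frac{(\nabla f+H_id_i)^{\mathrm T}d_i}{-\Delta_i}.$$

A run that stops does so at a stationary point, so we consider only infinite runs. We need three facts from [4].

**(F1)** The function $\Delta$ is continuous. For $\sigma>0$, $\Delta(x,\sigma)=0$ exactly when $x$ is stationary for $\phi$ [4, Lemma 2.1 and Proposition 2.1].

**(F2)** In a neighborhood of a feasible point satisfying the MFCQ, $r_i=0$ and the subproblems in step (2) admit uniformly bounded multipliers [4, Theorem 5.1].

**(F3)** Under the Burke–Han rule, a bounded run has a stationary cluster point. If $\{\alpha_i\}$ is also bounded, all its cluster points are stationary [4, Corollaries 6.2 and 6.3].

**Remark.** Replace $(f,g,h)$ by $(\theta\delta^2f(\cdot/\delta),g(\cdot/\delta),h(\cdot/\delta))$, where $\theta,\delta>0$. A run $\{x_i\}$ becomes the run $\{\delta x_i\}$ once the matrices, radii and penalty parameters are multiplied by $\theta$, $\delta$ and $\theta\delta^2$. The lower bounds on $\sigma_l$ and upper bounds on $\mathcal H$ in our examples are therefore only normalizations.

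## 3. The growth of the penalty parameter

In this section and the next, $\{x_i\}$ is a bounded run with the Burke–Han rule, and $S:=\{i:\alpha_{i+1}>\alpha_i\}$. For $i\in S$ we have $\Delta_i<0$, and hence $\phi(x_i)>0$.

**Lemma 3.1.** *There is a constant $C$ such that $\alpha_{i+1}\le C\|v\|/(-\Delta_i)$ for all $i\in S$ and $v\in D_i$.*

**Proof.** For $i\in S$ we have $\alpha_i<q_i$, so $\alpha_{i+1}\le2q_i$. Optimality of $d_i$ gives
$$(\nabla f+H_id_i)^{\mathrm T}d_i\le(\nabla f+H_id_i)^{\mathrm T}v,$$
and the vectors $\nabla f+H_id_i$ are bounded. □

Raising the parameter adds at most $\alpha_{i+1}\phi(x_i)$ to the merit function. In two cases these additions have a finite total.

**Lemma 3.2.** *Suppose that the constraints are analytic and $\phi(x_i)\to0$. If $m_1+m_2=1$, or if $n=1$ and $m_2=0$, then*
$$\sum_{i\in S}\alpha_{i+1}\phi(x_i)<\infty. \tag{3.1}$$

**Proof.** We show that each feasible point $\bar x$ has a neighborhood $U$ and constants $C$ and $\theta\in(0,1)$ such that
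$$\alpha_{i+1}\le C\phi(x_i)^{-\theta}\quad\text{whenever } i\in S,\ x_i\in U. \tag{3.2}$$
This gives $\alpha_{i+1}\phi(x_i)\le C\alpha_{i+1}^{1-1/\theta}$, which is summable because the parameter at least doubles at each index of $S$. The cluster set is compact and feasible, so finitely many such neighborhoods contain all but finitely many iterates. Thus (3.2) implies (3.1).

*One constraint.* Call it $c$, so that $\phi(x_i)=|c(x_i)|$ for $i\in S$. Let $\omega$ be the dual norm of $\nabla c(x_i)$. Then $-\Delta_i=\min\{\phi(x_i),\sigma_i\omega\}$, and the steepest descent vector for $|c|$ of norm $-\Delta_i/\omega$ belongs to $D_i$. Lemma 3.1 yields $\alpha_{i+1}\le C/\omega$. The Łojasiewicz inequality [9] states that near a zero of an analytic function $c$ one has $|c|^\theta\le C|\nabla c|$ for some $\theta\in(0,1)$. This proves (3.2).

*One variable.* By symmetry, assume $\xi:=x_i-\bar x>0$. Let $J$ index the constraints that vanish at $\bar x$ but not identically, and let $k\ge2$ bound their orders of vanishing. For $U$ small, the other constraints have nonpositive linearizations on $|d|\le2\xi$, while
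$$g_j+g_j'd=g_j\,(1+\kappa_jd/\xi),\qquad \kappa_j\in[\tfrac12,2k],\quad j\in J.$$
Taking $d=-\xi/(2k)$ shows that $-\Delta_i\ge\phi(x_i)/(4k)$. No $d\ge0$ reduces the linearized violation, so $\bar d_i<0$.

We claim that $v:=\max\{\bar d_i,-2\xi\}$ lies in $D_i$. Only the case $v=-2\xi>\bar d_i$ needs checking. If $j\in J$ and $g_j>0$, the linearization at $v$ is nonpositive. If $j\in J$ and $g_j<0$, the linearization is decreasing in $d$, so it is no larger at $v$ than at $\bar d_i$. Since $r_i^1\ge0$, the claim follows.

Lemma 3.1 now gives $\alpha_{i+1}\le C\xi/\phi(x_i)$. Some constraint in $J$ is violated, so $\xi^k\le C\phi(x_i)$. Hence (3.2) holds with $\theta=1-1/k$. □

## 4. Convergence

**Theorem 4.1.** *Suppose that $\alpha_i\to\infty$.*

(1) *The sequence $\{\phi(x_i)\}$ converges, and every cluster point is stationary for $\phi$.*

(2) *If (3.1) holds, every cluster point is stationary for (1.1).*

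**Remark.** The rescaled merit function used for part (1) is a standard device; see, for instance, [11].

**Proof.** We begin with an observation. Suppose that a cluster point $\bar x$ has a neighborhood $U$ with
$$\sum_{i:\,x_i\in U}|x_{i+1}-x_i|<\infty. \tag{4.1}$$
Take $\varepsilon$ so small that $U$ contains the ball of radius $2\varepsilon$ about $\bar x$. Choose an iterate within $\varepsilon$ of $\bar x$ from which the tail of (4.1) is less than $\varepsilon$. No later iterate leaves the ball. Hence $x_i\to\bar x$, and $\bar x$ is stationary by (F3).

(1) Put $Q_i:=(f(x_i)-\inf_jf(x_j))/\alpha_i+\phi(x_i)\ge0$. From (2.2) and $\alpha_{i+1}\ge\alpha_i$,
$$Q_{i+1}\le Q_i+\mu\lambda_i\left[\nabla f(x_i)^{\mathrm T}d_i/\alpha_{i+1}+\Delta_i\right].$$
The bracket is negative by (2.1). Thus $Q_i$ converges, and so does $\phi(x_i)$.

Suppose a cluster point $\bar x$ is not stationary for $\phi$. By (F1) and $\Delta_i\le\Delta(x_i,\sigma_l)$, the bracket is below a negative constant for all large $i$ with $x_i$ near $\bar x$. The corresponding $\lambda_i$ are summable, which gives (4.1). Then $\bar x$ is stationary for (1.1), and hence for $\phi$, a contradiction.

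(2) By (2.1) and (2.2),
$$P_{\alpha_{i+1}}(x_{i+1})\le P_{\alpha_i}(x_i)+(\alpha_{i+1}-\alpha_i)\phi(x_i)-\mu\lambda_id_i^{\mathrm T}H_id_i.$$
So (3.1) implies $\sum\lambda_i|d_i|^2<\infty$.

Let $\bar x$ be a nonstationary cluster point. By (1) it is feasible, and it satisfies the MFCQ because it is not a Fritz John point. Suppose that $(x_i,d_i)\to(\bar x,0)$ along a subsequence. The bound $\|d\|\le\beta_i$ is then eventually inactive. By (F2) we may pass to the limit in the optimality conditions of step (2), which makes $\bar x$ a Kuhn–Tucker point. This is excluded, so $|d_i|$ is bounded away from zero for all large $i$ with $x_i$ near $\bar x$. Again (4.1) holds, a contradiction. □

**Corollary 4.1.** *Every cluster point is stationary if $m_1+m_2=0$ or $m_2\ge n$. The same holds if the constraints are analytic and either $m_1+m_2=1$ or $n=1$.*

**Proof.** By (F3) we may assume $\alpha_i\to\infty$, which excludes $m_1+m_2=0$. By Theorem 4.1(1) we may assume $\phi(x_i)\to0$. If $m_2\ge n$, every feasible point is stationary: either the MFCQ fails, or $h'$ is invertible and multipliers exist. The remaining cases follow from Lemma 3.2 and Theorem 4.1(2). □

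## 5. A cycle for every updating rule

Write $x=(s,t,z)$, and write $y=x+d=(\hat s,\hat t,\hat z)$ for the variable of the subproblem. Given a polynomial $\chi$, define
$$[F\,|\,G]:=(1-\chi(s))F+\chi(s)G.$$
In this section $\chi(s)=3s^2-2s^3$. The value and gradient of $[F\,|\,G]$ then agree with those of $F$ on the hyperplane $s=0$, and with those of $G$ on $s=1$.

Let $k\ge0$, and let $T:\mathbb R^k\to\mathbb R^k$ be a polynomial map with an orbit $z_{j+1}=T(z_j)$ in $[-\frac12,\frac12]^k$. Any bounded orbit of a polynomial map can be scaled into this cube. Let $\Omega$ be the cluster set of the orbit, and let $e$ be the vector of ones. Consider

$$\begin{aligned}\min\ &(2k+3)s-t\\ \text{subject to}\ &-s\le0,\qquad [\,t^2(3-s)\,|\,t-s\,]\le0,\qquad[\,-t^3\,|\,-1\,]\le0,\\ &[\,-e\,|\,\pm(z+(s-1)T(z))-se\,]\le0,\end{aligned} \tag{5.1}$$

where both signs are imposed. For $k=0$ this is a problem in the plane with three constraints.

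**Theorem 5.1.** *Apply the algorithm to (5.1) from $x_0=(1,0,z_0)$, with $H_i=I$ and $\sigma_l\ge\max\{\|d\|:d\in[-1,1]^{k+2}\}$. Let the penalty parameters be any positive numbers satisfying (2.1). Then*
$$x_{3j}=(1,v_j,z_j),\qquad x_{3j+1}=(0,0,z_{j+1}),\qquad x_{3j+2}=(0,t_j,z_{j+1}),$$
*where $t_j\in(0,1]$, $v_0=0$ and $v_{j+1}=2t_j/3$. Every cluster point of $\{x_{3j}\}$ is strictly feasible and nonstationary. If $\{\alpha_i\}$ is nondecreasing, the cluster set of the run is $\{0,1\}\times\{0\}\times\Omega$.*

**Proof.** At each of the three kinds of point we solve (1.2) and find $d\in[-1,1]^{k+2}$. It follows that $r_i=0$, $\Delta_i=-\phi(x_i)$ and $d_i=d$. Since $f$ is linear, a unit step that ends at a feasible point achieves exactly the predicted decrease and is accepted.

(a) Let $x=(1,v,z_j)$ with $0\le v\le\frac23$. Every constraint is at most $-\frac13$ at $x$. The linearized constraints are
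$$\hat s\ge0,\qquad\hat t\le\hat s,\qquad\pm(\hat z-z_{j+1}+\hat sz_{j+1})\le\hat se.$$
They hold at $y^*=(0,0,z_{j+1})$, and they bound each component of $\hat z-z_{j+1}$ by $\frac32\hat s$ in absolute value. The gradient of the quadratic objective at $y^*$ is $(2k+2,\,-1-v,\,z_{j+1}-z_j)$. For any $y$ satisfying the linearized constraints, its inner product with $y-y^*$ is at least
$$(2k+2-\tfrac53-\tfrac32k)\hat s\ge0.$$
Thus $y^*$ solves the subproblem. It is feasible for (5.1), so it is the next iterate.

(b) Let $x=(0,0,z)$. The only nontrivial linearized constraint is $\hat s\ge0$, so $d=e_2$. Since $\phi(0,t,z)=3t^2$, the line search returns $(0,t,z)$ with
$$0<t\le1,\qquad 3\alpha t\le1-\mu, \tag{5.2}$$
where $\alpha$ is the parameter used at this step.

(c) Let $x=(0,t,z)$ with $0<t\le1$, and put $\eta:=3\hat t/t-2$. After division by $t^2$ and $t^3$, the second and third linearized constraints read
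$$2\eta\le\hat s-1,\qquad\eta\ge0.$$
The others are redundant. At $y^*=(1,2t/3,z)$ both hold with equality, and the gradient of the quadratic objective is $(2k+4,\,-1-t/3,\,0)$. Its inner product with $y-y^*$ is
$$(2k+4)(\hat s-1)-(1+t/3)t\eta/3\ \ge\ 8\eta-\tfrac49\eta\ \ge\ 0.$$
So $y^*$ solves the subproblem. It is feasible by (a), and it is the next iterate.

This proves the formulas. At each cluster point of $\{x_{3j}\}$ all constraints are at most $-\frac13$ and $\nabla f\ne0$.

Finally, in case (c) we have $\nabla f^{\mathrm T}d\ge3$. By (2.1) and (5.2), the parameter used there is at least $t^{-2}\ge t^{-1}\ge3\alpha$. A nondecreasing sequence $\{\alpha_i\}$ therefore diverges. Then $t_j\to0$ by (5.2), and the cluster set is as stated. □

**Example.** Let $T$ act on each coordinate by $\zeta\mapsto4\zeta^2-\frac12$. The substitution $\zeta=\frac12\cos\vartheta$ turns this into angle doubling, which has dense orbits on the $k$-torus. For suitable $z_0$, the nonstationary cluster points of the Burke–Han method therefore fill a $k$-dimensional cube in $\mathbb R^{k+2}$.

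## 6. An attracting cycle with unit steps

The preceding runs start on a hyperplane and pass exactly through Fritz John points. We now remove both features and use only two constraints. In return we limit the growth of the penalty parameter. For some $A>0$ and some integer $\nu\ge1$, we require

$$\alpha_{i+1}\le\max\{\alpha_i,\ A(1+|w_i|)^\nu\} \tag{6.1}$$

whenever $r_i=0$, $\|d_i\|<\beta_i$ and the subproblem has a unique multiplier vector $w_i$.

The Burke–Han rule satisfies (6.1) with $\nu=1$. Indeed, the optimality conditions give
$$(\nabla f+H_id_i)^{\mathrm T}d_i=w_i^{\mathrm T}(g,h)\le C|w_i|\,\phi(x_i),$$
so $q_i\le C|w_i|$. Rules that raise the parameter to a fixed margin above the dual norm of the multipliers, in line with Han's condition [8], satisfy (6.1) as well.

Put $N:=\nu+1$. In this section $\chi$ is the polynomial with $\chi(0)=0$, $\chi(1)=1$ and $\chi'$ proportional to $(s(1-s))^{4N+1}$. Thus $\chi$ and $1-\chi$ vanish to order $4N+2$ at $0$ and $1$, respectively. Let $x=(s,t)$ or $x=(s,t,z)\in\mathbb R^3$, and put
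$$\rho:=|x-e_1|,\qquad\psi:=(s-1)\rho^{2N},\qquad a:=[\,t\,|\,t+\psi\,],$$
$$b:=\begin{cases}[\,-t^2(1+s+t)\,|\,-s\,]&\text{in }\mathbb R^2,\\ [\,-t^2(1+s+t)\,|\,z\,]&\text{in }\mathbb R^3.\end{cases}$$
We study three polynomial problems:

$$\begin{aligned}&\text{(A)}\quad\min_{\mathbb R^2}\ 2s&&\text{subject to } b+a\le0,\ b-a\le0;\\ &\text{(B)}\quad\min_{\mathbb R^2}\ 2s&&\text{subject to } b\le0,\ a=0;\\ &\text{(C)}\quad\min_{\mathbb R^3}\ [\,s\,|\,\tfrac12(1+s^2)\,]&&\text{subject to } a=0,\ b=0.\end{aligned}$$

In each problem $e_1$ is feasible. The active gradients there are none in (A), $e_2$ in (B), and $e_2,e_3$ in (C), while $\nabla f(e_1)$ is a positive multiple of $e_1$. Hence neither $e_1$ nor any feasible point near it is stationary. At the origin $a=b=0$, $\nabla a=e_2$ and $\nabla b=0$. The origin is thus a Fritz John point, and it is not a Kuhn–Tucker point.

**Theorem 6.1.** *Apply the algorithm to (A), (B) or (C), with penalty parameters satisfying (2.1) and (6.1). Suppose that $\sigma_l>\|e_1\|$, that the matrices in $\mathcal H$ have eigenvalues at most $1$, and that $H_i=I$ in case (C). Then there is an $\varepsilon>0$ such that every run with $0<|x_0-e_1|<\varepsilon$ satisfies*
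$$\lambda_i=1\ \text{ for all } i,\qquad x_{2j}\to e_1,\qquad x_{2j+1}\to0.$$
*No iterate is stationary, and the ratio of actual to predicted decrease in (2.2) tends to one.*

We first compute the steps. Let
$$W:=\{x:\ t>0,\ |s|\le t/2,\ |z|\le t^2\},$$
where every reference to $z$ is omitted in the planar problems. All estimates are uniform in the admissible choices of $H$, $\sigma$ and $\beta$.

**Lemma 6.1.** *Assume the hypotheses of Theorem 6.1. In each of the following cases $r=0$, $\|d\|<\beta$, and the multiplier vector $w$ is unique.*

(1) *If $\rho>0$ is sufficiently small, then $y=x+d\in W$, $\hat t=O(\rho^{2N})$ and $w=O(1)$.*

(2) *If $x\in W$ and $t$ is sufficiently small, then*
$$t/2\le|y-e_1|\le4t,\qquad\phi(x)=t+O(t^2),\qquad\phi(y)=O(t^2),\qquad w=O(t^{-2}).$$

**Proof.** Let $L_a$ and $L_b$ be the linearizations of $a$ and $b$ at $x$, regarded as affine functions of $y$. In each case we define two affine functions $\ell_1,\ell_2$ with the same common zeros as $L_a,L_b$. Let $y^*$ be the Euclidean projection of $x-\nabla f(x)$ onto this zero set, which is a single point in the planar problems. We estimate $y^*$ and then show that it solves the subproblem.

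*Case (1).* Put $\ell_1=L_a$ and $\ell_2=-L_b$. As $\rho\to0$, their gradients tend to $e_2,e_1$ in the plane and to $e_2,-e_3$ in (C). For $y=O(\rho)$ we have $y-x=-e_1+O(\rho)$. Since $\psi=O(\rho^{2N+1})$ and $\nabla\psi=O(\rho^{2N})$, this gives
$$L_a(y)=\hat t-\partial_s\psi(x)+O(\rho^{2N+1}),\qquad L_b(y)=O(\rho^{4N+1})+\begin{cases}-\hat s&\text{in }\mathbb R^2,\\ \hat z&\text{in }\mathbb R^3.\end{cases} \tag{6.2}$$
Here
$$\partial_s\psi=\rho^{2N}+2N(s-1)^2\rho^{2N-2}\in[\rho^{2N},(2N+1)\rho^{2N}].$$

In the plane, $L_a(0)$ and $L_b(0)$ are $O(\rho)$. Hence $y^*=O(\rho)$, and (6.2) gives $s^*=O(\rho^{4N+1})$.

In (C), $x-\nabla f(x)=(O(\rho^{4N+1}),t,z)$. The projection adds a combination of $\nabla a$ and $\nabla b$ with coefficients $O(\rho)$. The first components of these gradients are $O(\rho^{2N})$, so $y^*=O(\rho)$ and $s^*=O(\rho^{2N+1})$. By (6.2), $z^*=O(\rho^{4N+1})$.

In all three problems $t^*=\partial_s\psi+O(\rho^{2N+1})$. Therefore $\frac12\rho^{2N}\le t^*\le(2N+2)\rho^{2N}$, and $y^*\in W$.

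*Case (2).* Since $N\ge2$ and $|s|\le t/2$, both $\chi(s)$ and $\chi'(s)$ are $O(t^9)$. Put $\kappa:=2t(1+s)+3t^2$. Linearizing $t$ and $-t^2(1+s+t)$ gives
$$L_a=\hat t+O(t^9),\qquad L_b=t^2(1+2s+2t-\hat s)-\kappa\hat t+O(t^9),$$
where the errors are affine functions with coefficients of the indicated order. Put
$$\ell_1:=L_a,\qquad\ell_2:=-t^{-2}(L_b+\kappa L_a)=\hat s-(1+2s+2t)+O(t^7). \tag{6.3}$$
Since $\nabla f$ is parallel to $e_1$, we obtain
$$y^*=(1+2s+2t,\ 0,\ z)+O(t^7).$$
As $t\le2s+2t\le3t$ and $|z|\le t^2$, the bounds on $|y^*-e_1|$ follow.

Moreover $a(y^*)=O(t^5)$, while $b(y^*)$ equals $-1+O(t)$ in the plane and $O(t^2)$ in (C). Thus $\phi(y^*)=O(t^2)$. From $a(x)=t+O(t^9)$ and $b(x)=O(t^2)$ we get $\phi(x)=t+O(t^2)$.

*Optimality.* In (C), $y^*$ solves (1.2) because $H=I$. In (A) and (B), the linearized feasible set contains $y^*$ and lies in the cone $\{\ell_2\ge|\ell_1|\}$. This is immediate except for (A) in case (2). There the constraint $L_b+|L_a|\le0$ gives
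$$t^2\ell_2\ge(1-\kappa)|\ell_1|\ge t^2|\ell_1|.$$
In both cases $\nabla\ell_1\to e_2$ and $\nabla\ell_2\to e_1$. Since $\frac23<1/\sqrt2$, each $v=y-y^*$ with $y$ in the cone satisfies $e_1^{\mathrm T}v\ge\frac23|v|$. Also $y^*-x\to\pm e_1$. Hence
$$(2e_1+H(y^*-x))^{\mathrm T}v\ge(\tfrac43-1-o(1))|v|\ge0,$$
and $y^*$ solves (1.2).

Because $\|y^*-x\|<\sigma_l$, the residual is zero, the norm bound is inactive, and $d=y^*-x$. Finally, $\nabla f+Hd$ is a unique combination of $\nabla\ell_1$ and $\nabla\ell_2$, with bounded coefficients. Rewriting it in terms of the constraint gradients gives $w=O(1)$ in case (1) and, by (6.3), $w=O(t^{-2})$ in case (2). □

**Proof of Theorem 6.1.** Consider a point $x$ covered by the lemma, and let $\alpha$ be the parameter used in its line search. Since $\Delta=-\phi(x)$, the predicted decrease is
$$\pi:=\alpha\phi(x)-\nabla f(x)^{\mathrm T}d\ge d^{\mathrm T}Hd.$$
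It is bounded away from zero because $|d|$ is close to one. The actual decrease for the unit step is $\pi-E$, where
$$E:=[f(y)-f(x)-\nabla f(x)^{\mathrm T}d]+\alpha\phi(y).$$
The unit step is accepted if $E\le(1-\mu)\pi$.

The bracket vanishes in (A) and (B). In (C) it tends to zero as $\rho\to0$ in case (1) and as $t\to0$ in case (2), because $f(e_1)-f(0)=1$ and $\nabla f(0)=\nabla f(e_1)=e_1$. It remains to control $\alpha\phi(y)$.

In case (2), whatever the value of $\alpha$,
$$\alpha\phi(y)=O(t)\,\alpha\phi(x)=O(t)(\pi+\nabla f(x)^{\mathrm T}d)=O(t)\,\pi.$$
So the unit step is accepted from every $x\in W$ with $t$ small.

For case (1) we argue by induction, writing $t_j$ for the second coordinate of $x_{2j}+d_{2j}$. By (6.1) and the lemma, $\alpha_1\le C$ and $\phi(x_0+d_0)=O(t_0)=O(\varepsilon^{2N})$. Thus the first unit step is accepted when $\varepsilon$ is small.

Suppose that unit steps have led to $x_{2j}$, where $j\ge1$ and $t_0\ge\dots\ge t_{j-1}$. The lemma gives $0<|x_{2j}-e_1|\le4t_{j-1}$. Hence $x_{2j}+d_{2j}\in W$ and
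$$t_j\le Ct_{j-1}^{2N}\le t_{j-1}/2.$$
All multipliers met so far are $O(t_{j-1}^{-2})$, so (6.1) yields $\alpha_{2j+1}\le Ct_{j-1}^{-2\nu}$. Consequently
$$\alpha_{2j+1}\,\phi(x_{2j}+d_{2j})\le Ct_{j-1}^{2N-2\nu}=Ct_{j-1}^2.$$
The constants do not depend on $j$. For small $\varepsilon$ this unit step is therefore accepted, and so is the next by case (2). This completes the induction.

It follows that $t_j\to0$, which gives both limits and $E/\pi\to0$. Infeasible iterates have $\Delta=-\phi<0$, and feasible iterates lie near $e_1$. So no iterate is stationary. □

**Remark.** In (A) and (B) the iterates are exactly those of Newton's method for $a=b=0$. They do not depend on how the matrices $H_i$ are selected from $\mathcal H$.

## 7. Two smooth examples

Analyticity cannot be dropped from Corollary 4.1. Let $\omega\ge0$ be a $C^\infty$ function on $\mathbb R$ that vanishes on $[0,\infty)$ and equals a positive constant near each point $-\gamma^j$, $j\ge0$. A sum of disjointly supported bumps with rapidly decreasing heights will do. Let $\zeta$ be a $C^\infty$ function that vanishes on $(-\infty,\frac12]$ and equals one near $1$. Consider

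$$\min_{s\in\mathbb R}\ s\quad\text{subject to}\quad(1-s)\omega(s)-\zeta(s)\le0, \tag{7.1}$$

$$\min_{(s,t)\in\mathbb R^2}\ s\quad\text{subject to}\quad(1-s)\omega(s)+t\zeta(s)=0. \tag{7.2}$$

Take $H_i=I$, $\sigma_l\ge2\|e_1\|$, and any penalty parameters satisfying (2.1). Near $e_1$ the constraint function is $-1$ in (7.1) and $t$ in (7.2). So $e_1$ is feasible and nonstationary, and the step from it leads to the origin.

At the origin the constraint and its gradient vanish. Hence $d=-e_1$, and the line search returns some point $-\gamma^je_1$. There the linearized constraint is $\hat s\ge1$ in (7.1) and $\hat s=1$ in (7.2), so the step leads back to $e_1$. Both unit steps are accepted, since $f$ is linear and they end at feasible points. The run started at $e_1$ is thus bounded and returns to $e_1$ infinitely often.

**Proof of Theorem 1.1.** The listed triples are safe by Corollary 4.1.

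For the converse, take $H_i=I$ and the Burke–Han rule. Each example can be enlarged by adding a free variable, an inequality $-1\le0$, or a new variable $u$ together with the equation $u=0$. If the new variables start at zero, they stay there. The run is otherwise unchanged, and its nonstationary cluster point remains nonstationary.

Problems (A), (B) and (C) have the triples $(2,2,0)$, $(2,1,1)$ and $(3,0,2)$. Their enlargements cover every triple with $n\ge2$, $m_1+m_2\ge2$ and $m_2<n$: use (A) if $m_2=0$, (C) if $m_1=0$, and (B) otherwise. This proves (1).

Problems (7.1) and (7.2) have the triples $(1,1,0)$ and $(2,0,1)$. Their enlargements cover every triple with $m_1+m_2\ge1$ and $m_2<n$. This proves (2). □

None of these examples contradicts a theorem of [4]. Each run also clusters at a Fritz John point, and an implementation that tests for approximate Fritz John points would stop near it. The examples show that, outside the cases listed in Theorem 1.1, late iterates need not be close to any stationary point.
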